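# Bank and Learn: Efficient Adversarial Bandit Optimization of Low-Degree Objectives with Hidden Bounded Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Combinatorial optimization becomes tractable when the parts of a solution interact through narrow interfaces, but a black-box learner is not told what those interfaces are. We show that full-bandit learning over a hidden convex cone of losses, inside a known finite-dimensional space, reduces to one offline experimental design problem. The reduction has $\tilde O(\sqrt T)$ regret against adaptive adversaries.

We solve the design problem in two settings. In the first, a known automaton of polynomial size describes the feasible set, and losses have bounded degree. Each prefix of a solution affects the rest through an unknown state, one of polynomially many, and boundedly many unknown real statistics. The interaction graph may be complete. In the second, the domain is a product space and losses are sums over an unknown tree decomposition of bounded width. In both settings the hidden structure is fixed over time, and we obtain polynomial running time and regret $\mathrm{poly}(n,q)\,\tilde O(\sqrt T)$ for $n$ positions with $q$ values each. The polynomial exponents are large.

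## 1 Introduction

Many design problems ask for a good assignment of $n$ discrete variables when each evaluation returns one noisy number. With several objectives, that number is typically a weighted sum whose weights change during the search. Singh et al. (2026) propose Divide & Learn for this setting. Their aim is polynomial computation and $\sqrt T$ regret for nonlinear black-box objectives with bounded coupling between subproblems.

Existing methods meet only part of this aim. Exponential weights has $\sqrt T$ regret for losses of bounded degree, but implementing it efficiently requires known structure. Estimating the structure first is costly. Suppose that playing $x_1\ne x_2$ incurs a constant loss. A learner with regret $R$ can try this only $O(R)$ times, so it cannot tell whether a coupling much weaker than $R^{-1/2}$ attaches $x_3$ to $x_1$ or to $x_2$. Over $T$ rounds the ambiguity is of order $T/\sqrt R$, which matches $R$ at $T^{2/3}$. An adversary can later make $x_1\neq x_2$ attractive, so the ambiguity cannot simply be ignored.

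We address this by making the learner keep its winnings. Once it is far ahead of a solution, it never gives back more than a constant fraction of that lead. It therefore needs each solution's past losses only to an accuracy proportional to its lead, and this accuracy is cheap to obtain. The true structure never has to be identified.

**Contributions.**

- We introduce Bank & Learn (B&L), a reduction from adversarial full-bandit learning to an offline design oracle. The oracle need only work on positive functions that are multiplicatively close to the hidden class (Theorem 5.1).
- We implement the oracle for bounded-degree losses with hidden coupling along a known order of the positions (Theorem 5.2). This covers dense low-rank interactions, hidden finite-state dependence and knapsack constraints with small integer weights. The coupling parameters need not be known and affect only the running time.
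- We implement the oracle on product spaces with a hidden tree decomposition of bounded width, for any alphabet size (Theorem 5.3).

## 2 Related Work

**Combinatorial and linear bandits.** For losses in an $N$-dimensional space, exponential weights has regret $O(\sqrt{NT\log|\mathcal X|})$ (Bubeck et al., 2012). It is efficient when the corresponding distributions can be sampled (Cesa-Bianchi and Lugosi, 2012). Oracle-efficient methods (Awerbuch and Kleinberg, 2008; Ito et al., 2019) optimize arbitrary functions in the space, which is NP-hard for quadratics on the cube. With an approximation oracle for a known set of losses, Kakade et al. (2009) and Hazan et al. (2018) obtain bandit rates of order $T^{2/3}$.

**Known and unknown decompositions.** Amin et al. (2011) study bandits with a known interaction graph of bounded treewidth. For unknown sparse structure and stochastic losses, exploration followed by regression gives $T^{2/3}$ regret (Hao et al., 2020; Agarwal et al., 2024). Ziomek and Bou-Ammar (2023) show how data gathered during optimization can mislead a decomposition learner.

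**Techniques we build on.** Exploration inversely proportional to gaps goes back to Abe and Long (1999), and Zhu et al. (2022) combine it with reweighted spanners. Negative regret pays for restarts in Hazan and Li (2016) and Bubeck et al. (2017). Our pool selection adapts the follow-the-leader analysis of Hazan et al. (2007).

Our first oracle merges similar prefixes, as in Angluin (1987) and Gopalan et al. (2011). The second uses linkage probes (Heckendorn and Wright, 2004), partitions indexed by separators (Narasimhan and Bilmes, 2004) and the guards of directed tree-width (Johnson et al., 2001).

## 3 Preliminaries

**Problem statement.** The nonempty feasible set is $\mathcal X\subseteq\mathcal A^n$, with $|\mathcal A|=q\ge2$. The learner knows a space $\mathcal V$ of real functions on $\mathcal X$. It contains the constants and is spanned by $N$ efficiently computable features. Running times count arithmetic operations.

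**Degree.** A function has *degree at most $r$* if it is a sum of terms, each depending on at most $r$ positions. For $1\le r\le n$, these functions are spanned by at most $(nq)^r$ indicator features.

**Designs.** For a positive function $u$, write $\|h\|_u=\max_x|h(x)|/u(x)$. A set $Z\subseteq\mathcal X$ is a *$\kappa$-design for $u$* if
$$\|h\|_u\le\kappa\max_{z\in Z}\frac{|h(z)|}{u(z)}\qquad\text{for all }h\in\mathcal V.$$
If $u/\lambda\le u'\le\lambda u$, then $Z$ is a $\lambda^2\kappa$-design for $u'$.

Any finite set of vectors contains a basis of its span that expresses every member with coefficients in $[-2,2]$, and such a basis can be found in polynomial time (Awerbuch and Kleinberg, 2008). Applying this to the feature vectors divided by $u$ *thins* a $\kappa$-design to a $2N\kappa$-design of size $\dim\mathcal V$. Any values on a design of that size have a unique interpolant in $\mathcal V$.

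## 4 The B&L Algorithm

### 4.1 Online Learning Formulation

There is an unknown convex cone $\mathcal C\subseteq\mathcal V$ containing all constant functions. In round $t$, an adversary who sees the past chooses $\ell_t\in\mathcal C$ with values in $[0,1]$. It then draws a random function $Y_t:\mathcal X\to[0,1]$ with conditional mean $\ell_t$. The learner chooses $x_t$ using fresh randomness and observes only $y_t=Y_t(x_t)$. Its regret is
$$R(T)=\sum_{t\le T}\ell_t(x_t)-\min_{x\in\mathcal X}\sum_{t\le T}\ell_t(x).$$
This includes weighted-sum scalarizations of objectives in $\mathcal C$, even with adaptively chosen weights.

**Definition 4.1 (Design oracle).** A function $u\in\mathcal V$ is *valid* if $1\le u\le T^2$ and $\|u-b\|_u\le1/\kappa$ for some $b\in\mathcal C$. A *$\kappa$-design oracle* takes a valid $u$ and returns a $\kappa$-design for $u$ of size $\dim\mathcal V$.

The oracle is not given $b$ or $\mathcal C$. We implement it under H.1 and H.2 together, or under H.3 alone.

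**Definition 4.2 (Assumptions).**

- **H.1 (Bounded degree).** Every $\ell_t$ has degree at most $r$. The set $\mathcal X$ is accepted by a known deterministic automaton that reads $x_1,\dots,x_n$ and has at most $W$ states after each position.
- **H.2 (Hidden coupling).** For each $i$ there are unknown maps $\pi_i:\mathcal A^i\to[K]$ and $m_i:\mathcal A^i\to\mathbb R^\rho$, independent of $t$, such that
$$\ell_t(vw)=f^0_{t,i}(v)+f^1_{t,i}(\pi_i(v),w)+\big\langle m_i(v),f^2_{t,i}(\pi_i(v),w)\big\rangle$$
for all $vw\in\mathcal X$ with $|v|=i$. The functions $f^0,f^1,f^2$ are arbitrary.
- **H.3 (Hidden decomposition).** $\mathcal X=\mathcal A^n$, and there is an unknown graph $G$ on $[n]$ of treewidth at most $d-1$, independent of $t$. Every $\ell_t$ is a sum of terms, each depending on a clique of $G$.

For an example of H.1 and H.2, take binary vectors satisfying a known knapsack constraint with nonnegative integer weights, and let
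$$\ell_t(x)=\sum_i f_{t,i}(x_i,x_{i+1})+(Ux)^\top A_t(Ux),$$
where $U\in\mathbb R^{\rho\times n}$ is unknown. Here $r=K=2$, and every pair of positions may interact.

### 4.2 Algorithm Overview

The learner's *bank* against $x$ after round $t$ is
$$b(x)=B+\sum_{t'\le t}\big(\ell_{t'}(x)-y_{t'}\big).$$
This function belongs to $\mathcal C$, and the goal is to keep it positive. B&L maintains an estimate $u$ of $b$. For a large absolute constant $C_0$, set
$$H=\lceil C_0N\kappa\ln(2T)\rceil,\quad J=H^{14},\quad\sigma=H^{-12},\quad\gamma=H^{-40},\quad B=H^{100}\sqrt{T\ln(2/\delta)}.$$

**Algorithm 1 (B&L).** If $B\ge T$, play arbitrarily. Otherwise start with $u\equiv B$ and repeat the following *epoch* until round $T$.

1. Obtain a design $Z$ for $u$. Set $p_z=\gamma B/u(z)$ for $z\in Z$.
2. For *stages* $j=1,\dots,J$:
   - Choose a pool $P_j\supseteq Z$ as in Section 4.2.1, and start a fresh copy of Exp3.P (Auer et al., 2002) with horizon $T$ on $P_j$.
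   - In each round, *probe* $z\in Z$ by playing it with probability $p_z$. With the remaining probability, let Exp3.P play and update.
   - Let $\hat g_j\in\mathcal V$ interpolate the following sums over the stage:
   $$\hat g_j(z)=\sum_t\big(y_t\mathbf 1[t\text{ probes }z]/p_z-y_t\big).$$
   - End the stage once $\hat g_j(z)\ge\sigma u(z)$ for some $z\in Z$.
3. Replace $u$ by $u+\sum_j\hat g_j$.

#### 4.2.1 Pool Selection

Let $s=H^{-11}$, $\eta=H^{-7}=J^{-1/2}$ and $a_i(x)=\hat g_i(x)/(s\,u(x))$. Add a null option $\bot$ with $a_i(\bot)=0$. For a distribution $\mu$ on $\mathcal X\cup\{\bot\}$, write $a_i(\mu)=\mathbb E_\mu a_i$ and
$$\Phi_j(\mu)=\sum_{i\le j}\Big(a_i(\mu)+\frac\eta2a_i(\mu)^2\Big).$$
Before stage $j$, the learner computes a sparse approximate minimizer $\mu_j$ of $\Phi_{j-1}$, satisfying
$$\sum_{i<j}\big(1+\eta a_i(\mu_j)\big)\big(a_i(x)-a_i(\mu_j)\big)\ge-\eta\quad\text{for all }x\in\mathcal X\cup\{\bot\}.\tag{1}$$
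The pool is $P_j=Z\cup(\operatorname{supp}\mu_j\setminus\{\bot\})$. The weights $1+\eta a_i(\mu_j)$ are nonnegative. This keeps the computation close to the hidden cone, where the oracle works.

## 5 Regret Bounds

Throughout, $\delta\in(0,1/2)$, and $\tilde O$ hides a fixed power of $\log(2T)$.

**Theorem 5.1 (Reduction).** Given a $\kappa$-design oracle for $\mathcal C$, with probability at least $1-\delta$, B&L has
$$R(T)\le2B=(N\kappa)^{O(1)}\,\tilde O\big(\sqrt{T\log(1/\delta)}\big).$$
On the same event it makes $H^{O(1)}$ oracle calls, all valid, and uses $H^{O(1)}T$ further operations and feature evaluations.

*Proof sketch.* Exp3.P keeps the bank from falling appreciably on the pool. Pool selection extends this to every solution over an epoch. Earlier estimation errors therefore remain small relative to the current bank.

Each completed epoch also multiplies the bank of some solution by a large factor. A determinant argument then limits the number of epochs to $O(N\log T)$. The full proof is in Appendix A.

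**Theorem 5.2 (Hidden coupling).** Assume H.1 and H.2. There is a learner, given only $n,\mathcal A,r,T,\delta$ and the automaton, that with probability at least $1-\delta$ has
$$R(T)\le(nq)^{O(r)}\,\tilde O\big(\sqrt{T\log(1/\delta)}\big)$$
and total running time $(nqWKT^{\rho+1})^{O(r)}$.

**Theorem 5.3 (Hidden decomposition).** Assume H.3. There is a learner, given only $n,\mathcal A,d,T,\delta$, that with probability at least $1-\delta$ has
$$R(T)\le(nq)^{O(d)}\,\tilde O\big(\sqrt{T\log(1/\delta)}\big)$$
and total running time $n^{O(d)}q^{O(d^2)}\tilde O(T)$.

These are proved in Appendices B–D. Appendix E shows that neither the degree bound nor the coupling bound can be dropped from Theorem 5.2.

**Proposition 5.4 (Limits).**

1. Let $1\le r\le n/2$ and $T\ge\binom nr$. Even with $q=K=2$, $\rho=0$ and $W=r+1$, every learner has expected regret $\Omega\big(\sqrt{\binom nrT}\big)$ on some instance.
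2. Unless $\mathrm{NP}=\mathrm{RP}$, no learner running in time $\mathrm{poly}(n,T)$ has expected regret $\mathrm{poly}(n)T^{1-\epsilon}$, for a fixed $\epsilon>0$, on all quadratic losses on $\{0,1\}^n$.

**Interpretation.** Degree controls the number of evaluations, and coupling controls the computation. For binary variables and fixed $r$, the coefficient of $\sqrt T$ in Theorem 5.2 is optimal up to logarithms and the constant in its exponent.

**Comparison to prior work.** We know of no published polynomial-time learner with $\tilde O(\sqrt T)$ adversarial regret and polynomial dependence on $n$ for either hidden class.

Singh et al. (2026) state such a rate for stochastic rewards under Lipschitz and bounded-difference conditions. With the Hamming metric and Lipschitz constant one, every function $\{0,1\}^n\to[0,1]$ satisfies those conditions, including a single hidden peak. They therefore do not suffice alone, and that paper's UCB analysis also assumes local additivity. H.1 and H.2 give a form of bounded coupling that does suffice. Our proofs use none of their bounds.

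## 6 Conclusion

A learner that preserves its lead over every solution needs only relative estimates of past losses. This reduces adversarial learning with hidden structure to an offline design problem, which we solved for two broad classes.

The results are complexity statements: the exponents are unoptimized and far from practical. They concern scalar regret, and they cover neither Pareto-front recovery nor general permutation domains. It remains open whether the order of the positions and the real statistics in H.2 can both be hidden.

# Appendix

## A Algorithm Regret Bound

### A.1 Notation

If $B\ge T$, the regret bound is trivial, so assume $B<T$. Put
$$\zeta=H^{-39},\qquad\Delta=H^{-19},\qquad\xi=\gamma^2B=H^{20}\sqrt{T\ln(2/\delta)}.$$
We take $C_0$ large enough that $H$ exceeds every fixed multiple of $N\kappa\ln(2T)$ needed below.

Within an epoch, $u$ and $b$ denote the estimated and true banks at its start. The true increment of stage $j$ is $g_j=\sum_t(\ell_t-y_t)\in\mathcal C$. Call an epoch *sound* if
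$$u\ge B/2\qquad\text{and}\qquad\|u-b\|_u\le2HJ\zeta.$$
In a sound epoch $u\le2b\le4T$, so $u$ is valid. Also $p:=\sum_zp_z\le2N\gamma\le1/2$.

We use the following guarantee for Exp3.P (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Section 3.2). With $M$ arms, horizon $T$ and adaptively chosen losses in $[0,1]$, its regret is $O(\sqrt{MT\ln(M/\delta')})$ with probability at least $1-\delta'$. This also holds at a stopping time, by setting all later losses to zero. We tune it with $\delta'=\delta H^{-54}$.

### A.2 One Stage

**Lemma A.1.** Consider a stage of a sound epoch with $|P_j|\le H^{37}$. Conditionally on the past, with probability at least $1-\delta H^{-16}$, the following hold when the stage ends or round $T$ is reached:

- (a) $\|\hat g_j-g_j\|_u\le\zeta$;
- (b) $\hat g_j(x)\ge-\zeta u(x)$ for all $x\in P_j$;
- (c) $\|\hat g_j\|_u\le s$.

We call such a stage *good*.

*Proof.* All sums are over the stage. Azuma's inequality, the Exp3.P guarantee and a union bound give the following with the stated probability, for all $z\in Z$ and $x\in P_j$:
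$$\Big|\sum_t\big(\mathbf 1[t\text{ probes }z]Y_t(z)-p_z\ell_t(z)\big)\Big|\le\xi,$$
$$\sum_t\big(\mathbf 1[\text{no probe}]Y_t(x)-(1-p)\ell_t(x)\big)\le\xi,$$
$$\sum_t\mathbf 1[\text{no probe}]\big(y_t-Y_t(x)\big)\le\xi.$$

The first inequality gives $|\hat g_j(z)-g_j(z)|\le\xi/p_z=\gamma u(z)$. Hence $\|\hat g_j-g_j\|_u\le\kappa\gamma$, which proves (a).

One round raises $\hat g_j(z)$ by at most $1/p_z\le\gamma u(z)$. The stopping rule therefore gives $\hat g_j(z)\le2\sigma u(z)$, and so $g_j(z)\le u(z)$.

Adding the three inequalities, the first once for each $z$, yields
$$0\le(1-p)g_j(x)+\sum_zp_zg_j(z)+(N+2)\xi.$$
Each of the last two terms is at most $N\gamma B$. Thus $g_j(x)\ge-4N\gamma B\ge-8N\gamma u(x)$. Since $(8N+\kappa)\gamma\le\zeta$, this proves (b).

As $Z\subseteq P_j$, we now have $|\hat g_j|\le2\sigma u$ on $Z$. The design property gives $\|\hat g_j\|_u\le2\kappa\sigma\le s$. ∎

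### A.3 Computing the Pool

In this subsection the epoch is sound and stages $1,\dots,j-1$ are good. In particular $|a_i|\le1$ for $i<j$.

**Lemma A.2.** For any $\lambda_i\in[0,2]$, one can minimize $\sum_{i<j}\lambda_ia_i$ over $\mathcal X\cup\{\bot\}$ to within $\eta/2$, using $H^{O(1)}$ valid oracle calls.

*Proof.* Let $h=\sum_{i<j}\lambda_i\hat g_i$. The objective on $\mathcal X$ is $h/(su)$, and $\|h\|_u\le2Js=2H^3$. Start with $c=3H^3$ and decrease $c$ in steps of $\Delta$, maintaining
$$h+cu\ge\Delta u.\tag{2}$$
If $c$ reaches zero, then $h>0$ and $\bot$ is optimal.

For $c>0$, we check that $h+cu$ is valid. The function $\sum_i\lambda_ig_i+cb$ belongs to $\mathcal C$. It differs pointwise from $h+cu$ by at most
$$(2J\zeta+3H^3\cdot2HJ\zeta)\,u\le8H^{-21}u\le\frac{\Delta u}{\kappa}\le\frac{h+cu}{\kappa}.$$
Moreover, $1\le\Delta B/2\le h+cu\le20H^3T\le T^2$. So the oracle returns a design $Z'$ for $h+cu$.

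Suppose some $z\in Z'$ has $h(z)+cu(z)\le2\kappa\Delta u(z)$. Every option, including $\bot$, has objective at least $-c/s$. Thus $z$ is optimal to within $2\kappa\Delta/s\le\eta/2$, and we return it.

Otherwise, apply the design inequality to the function $u$. It gives $u/(h+cu)\le1/(2\Delta)$ everywhere. Hence (2) remains true after decreasing $c$ by $\Delta$. ∎

**Lemma A.3.** A distribution $\mu_j$ satisfying (1), with support of size at most $H^{36}$, can be computed with $H^{O(1)}$ operations and valid oracle calls.

*Proof.* We use the method of Frank and Wolfe (1956), starting at the point mass on $\bot$. Given $\mu$, apply Lemma A.2 with $\lambda_i=1+\eta a_i(\mu)$ to obtain $x$. If $\sum_i\lambda_i(a_i(x)-a_i(\mu))\ge-\eta/2$, then (1) holds and we stop.

Otherwise move a fraction $\theta=1/(8J)$ of the mass to $x$. This changes $\Phi_{j-1}$ by at most
$$-\theta\eta/2+2\eta\theta^2J=-\eta/(32J).$$
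Since $-J\le\Phi_{j-1}\le3J/2$, there are at most $80H^{35}$ moves. ∎

### A.4 The Bank Is Nearly Monotone

**Lemma A.4.** If the first $m\le J$ stages of a sound epoch are good, then $\sum_{j\le m}\hat g_j\ge-u/(2H)$ on all of $\mathcal X$.

*Proof.* Let $v_j=(a_j(z))_{z\in Z}\in[-1,1]^Z$, and define
$$A_j=(2\kappa)^{-2}I+\sum_{i\le j}v_iv_i^\top,\qquad\tau_j=v_j^\top A_j^{-1}v_j.$$
We have $\tau_j=1-\det A_{j-1}/\det A_j\le\ln(\det A_j/\det A_{j-1})$. Telescoping and bounding the determinant by the trace gives
$$\sum_j\tau_j\le N\ln(1+4\kappa^2J).$$

Fix $j$ and a distribution $\mu$. By the design property, each functional $h\mapsto h(x)/u(x)$ is a combination of the corresponding functionals on $Z$, with coefficients of $\ell_1$-norm at most $\kappa$. Hence some $w$ with $\|w\|_1\le2\kappa$ satisfies $a_i(\mu)-a_i(\mu_j)=\langle w,v_i\rangle$ for all $i$.

Expand the quadratic $\Phi_j$ around $\mu_j$, and use (1) for the linear terms with $i<j$:
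$$\begin{aligned}\Phi_j(\mu)&\ge\Phi_j(\mu_j)-\eta-2|\langle w,v_j\rangle|+\frac\eta2\sum_{i\le j}\langle w,v_i\rangle^2\\&\ge\Phi_j(\mu_j)-\eta-2\sqrt{\tau_j\,w^\top A_jw}+\frac\eta2\big(w^\top A_jw-1\big)\\&\ge\Phi_j(\mu_j)-\frac{3\eta}2-\frac{2\tau_j}\eta.\end{aligned}$$
Also $\Phi_j(\mu_j)\ge\min\Phi_{j-1}+a_j(\mu_j)$, and $a_j(\mu_j)\ge-\zeta/s$ by Lemma A.1(b).

Minimize over $\mu$ and sum over $j$. Since $\min\Phi_m\le\sum_{j\le m}a_j(x)+J\eta/2$ for every $x$, we obtain
$$\sum_{j\le m}a_j(x)\ge-\frac{J\zeta}s-2\sqrt J\big(1+N\ln(1+4\kappa^2J)\big).$$
Multiplying by $s$ gives $\sum_j\hat g_j(x)/u(x)\ge-H^{-25}-H^{-2}\ge-1/(2H)$. ∎

### A.5 Proof of Theorem 5.1

The first $H$ epochs contain at most $H^{15}$ stages. With probability at least $1-\delta/H$, each of these stages is good whenever the hypotheses of Lemma A.1 hold. Work on this event, and let $u_e,b_e$ be the banks at the start of epoch $e$.

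**Every epoch $e\le H$ is sound.** The first is sound because $u_1=b_1=B$. Suppose the epochs before $e$ are sound. Lemmas A.3 and A.1, applied alternately, show that all their stages are good. Lemma A.4 then gives
$$u_{e'+1}\ge\Big(1-\frac1{2H}\Big)u_{e'}\qquad(e'<e).\tag{3}$$
Thus $u_e\ge u_{e'}/2$ for all $e'\le e$, and in particular $u_e\ge B/2$. By Lemma A.1(a),
$$|u_e-b_e|\le\sum_{e'<e}J\zeta u_{e'}\le2HJ\zeta u_e.$$

**Epoch $H$ is never reached.** Consider a completed epoch $e<H$. Some $z\in Z$ ends at least $J/N$ of its stages. Using Lemma A.1(b) for the other stages,
$$\frac{u_{e+1}(z)}{u_e(z)}\ge1+\frac{J\sigma}N-J\zeta\ge4N.$$

Fix coordinates on $\mathcal V$. Let $D_e>0$ be the largest absolute determinant of a basis $(h_i)$ with all $\|h_i\|_{u_e}\le1$. Expand $u_{e+1}=\sum_i\alpha_ih_i$ in a maximizing basis. Since $\|u_{e+1}\|_{u_e}\ge4N$, some $|\alpha_i|$ is at least $4$.

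Replace that $h_i$ by $u_{e+1}$, and multiply the other basis elements by $1-1/(2H)$. By (3), all resulting elements have $\|\cdot\|_{u_{e+1}}$ at most one. Therefore
$$D_{e+1}\ge4\Big(1-\frac1{2H}\Big)^ND_e\ge2D_e.$$
On the other hand, soundness gives $u_e\le4T\le4Tu_1$, so $D_e\le(4T)^ND_1$. Every epoch $e\le H$ that is reached thus satisfies $e\le1+N\log_2(4T)<H$.

**The final bank is positive.** In the last epoch, Lemma A.4 gives $u+\sum_j\hat g_j\ge u/2$. This function differs from the true final bank by at most $(2H+1)J\zeta u<u/2$. Hence $\sum_ty_t\le B+\sum_t\ell_t(x)$ for every $x$.

Finally, Azuma's inequality gives $\sum_t(\ell_t(x_t)-y_t)\le\xi\le B$ with probability at least $1-\delta/2$. Thus $R(T)\le2B$. The operation counts follow from Lemma A.3 and the bound on the number of stages. ∎

## B Designs on Tree Networks

A *tree network* is a rooted tree with a finite label set at each node and a set of allowed label pairs on each edge. A *run* is a labeling that uses only allowed pairs. The network has a cost $c$, which is a sum of explicit node and edge terms and is positive on every run. The degree of a function of runs is defined by treating nodes as positions.

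**Lemma B.1.** Consider a network with at most $L$ nodes, at most $M$ labels per node and at least one run. In time $(2LM)^{O(r+1)}$ one can compute a $(2L+1)^r$-design for $c$ with respect to functions of degree at most $r$.

*Proof.* By dynamic programming, choose a default root label that begins a cheapest run. For each other node and each extendable label of its parent, choose a default label that begins a cheapest extension to that node's subtree. Let $\omega^0$ be the all-default run.

We induct on $r$. For $r=0$, take $Z=\{\omega^0\}$.

For $r\ge1$, order the nodes $v_1,v_2,\dots$ with parents first. Given a run $\omega$, let $\omega^j$ agree with $\omega$ on $v_1,\dots,v_j$ and use defaults elsewhere. Then $c(\omega^{j-1})\le c(\omega^j)\le c(\omega)$.

Write $\omega^{j-1}=(\omega',\alpha)$ and $\omega^j=(\omega',\beta)$, where $\alpha$ and $\beta$ label the subtree of $v_j$. They are determined by $v_j$, its label in $\omega$ and its parent's label. There are at most $LM^2$ such choices.

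For each choice, form a smaller network by deleting the subtree and fixing the parent's label. Give it the cost $c'(\cdot)=c(\cdot,\beta)$, which is at least $c(\cdot,\alpha)$. If $v_j$ is the root, this network has one empty run. Recursively compute its design $Z'$ for degree $r-1$. Let $Z$ consist of $\omega^0$ and the runs $(z',\alpha)$ and $(z',\beta)$, over all choices and all $z'\in Z'$.

Suppose $h$ has degree at most $r$ and $|h|\le mc$ on $Z$. The function $h'=h(\cdot,\beta)-h(\cdot,\alpha)$ has degree at most $r-1$, because terms that avoid the subtree cancel. On $Z'$ it satisfies $|h'|\le2mc'$. By induction,
$$|h(\omega^j)-h(\omega^{j-1})|\le2m(2L+1)^{r-1}c(\omega).$$
Summing over $j$ and adding $|h(\omega^0)|\le mc(\omega)$ gives $|h(\omega)|\le m(2L+1)^rc(\omega)$. The recursion has depth $r$ and branching at most $LM^2$. ∎

## C Hidden Coupling: Proof of Theorem 5.2

Let $\mathcal V$ be the functions of degree at most $r$ on $\mathcal X$. Let $\mathcal C$ be the subspace of those admitting the representations in H.2 with the given hidden maps. Set
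$$\kappa_0=4(2n+1)^r,\qquad\epsilon=\frac1{2n\kappa_0},\qquad\kappa=16nN\kappa_0.$$
Fix a valid $u$. For a prefix $v$ of a feasible solution, write $u_v(w)=u(vw)$, a function on its feasible suffixes. Call two prefixes *comparable* if they have the same length and reach the same state of the known automaton. Comparable prefixes have the same feasible suffixes.

**Construction.** We build a set of *representative* prefixes by depth-first search from the empty prefix. A finished representative $v$ carries a $\kappa_0$-design $Z_v$ for $u_v$. If $|v|=n$, this design is the empty suffix.

To process a shorter representative $v$, consider each letter $a$ for which $va$ can be completed. Look for a representative $v'$ comparable to $va$ with
$$|u_{va}(z)-u_{v'}(z)|\le\epsilon u_{v'}(z)\qquad\text{for all }z\in Z_{v'}.\tag{4}$$
All existing representatives of that length are finished, so the test is defined. If none passes, make $v'=va$ a representative and process it. In either case, store a pointer from $(v,a)$ to $v'$.

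The difference $u_{va}-u_{v'}$ has degree at most $r$. Thus (4) implies $|u_{va}-u_{v'}|\le u_{v'}/(2n)$ on all feasible suffixes. Following pointers from $v$ along a feasible suffix $w$ therefore leads to a full-length representative $x$ with
$$\tfrac12u(x)\le u(vw)\le2u(x).$$

The pointers define a path network whose labels are pairs (letter read, representative reached). Its runs correspond bijectively to feasible suffixes of $v$. Give a run the cost $u(x)$, read from its last label. Lemma B.1 yields a $4(2n+1)^r$-design for $u_v$, which we take as $Z_v$. Each design is computed directly from the pointers, so the factor $\kappa_0$ does not compound.

Thinning the design of the empty prefix gives the required $\kappa$-design.

**Number of representatives.** Let $b\in\mathcal C$ witness the validity of $u$, and define $b_v$ like $u_v$. Take comparable representatives $v'$ and $v$, with $v'$ created first. We claim that $\|b_v-b_{v'}\|_\infty>\epsilon/4$. Otherwise, since $u\ge1$,
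$$|u_v-u_{v'}|\le\frac\epsilon4u_{v'}+\frac{2u_{v'}+|u_v-u_{v'}|}{\kappa}.$$
As $\kappa\ge8/\epsilon$, this gives $|u_v-u_{v'}|\le\epsilon u_{v'}$. Then $v$ would have passed (4) and not been created.

Now fix the length, the automaton state and the hidden state $\pi_i(v)$. By H.2, the functions $b_v$ lie in an affine space of dimension at most $\rho+1$. They have supremum norm at most $2T^2$. Comparing volumes of balls in that space, at most $(33T^2/\epsilon)^{\rho+1}$ of them can be pairwise more than $\epsilon/4$ apart.

There are thus at most $M=(n+1)WK(33T^2/\epsilon)^{\rho+1}$ representatives, and the oracle takes time $(nqM)^{O(r)}$. It is called only when $B<T$, in which case $1/\epsilon\le\kappa\le T$. Since $N\kappa=(nq)^{O(r)}$, Theorem 5.1 completes the proof. ∎

## D Hidden Decomposition: Proof of Theorem 5.3

We may assume $d\le n$. Cliques of $G$ have at most $d$ vertices. Let $\mathcal V$ be the functions of degree at most $d$, and let $\mathcal C$ be the sums of functions on cliques of $G$. For a large absolute constant $C_1$, set
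$$\kappa_1=8(2n+1)^d,\qquad\kappa=C_1n^3(2n)^dN\kappa_1.$$

A *model* is a tree network with at most $n$ nodes and at most $q^{3d+3}$ labels per node. Its runs correspond bijectively to $\mathcal A^n$, with each position read from the label of one fixed node. It has *distortion* $\lambda$ for $u$ if its cost satisfies $u/\lambda\le c\le\lambda u$.

**Lemma D.1.** Let $u\in\mathcal V$ be positive, with $\|u-b\|_u\le1/\kappa$ for some $b\in\mathcal C$. From a model of distortion $e^{1/n}$ for $u$, one can compute a model of distortion $e^{1/(2n)}$ in time $n^{O(d)}q^{O(d^2)}$.

*Proof of Theorem 5.3 from the lemma.* If $u$ is valid, every shift $u+\beta$ with $\beta\ge0$ satisfies the lemma's hypothesis. For $\beta=2nT^2$, a model with constant cost $\beta$ has distortion at most $e^{1/(2n)}$.

Repeatedly multiply $\beta$ by $e^{-1/(2n)}$ and apply the lemma. After $O(n\log(2nT))$ steps, $\beta\le1/(2n)$. Since $u\ge1$, the last model has distortion at most $e^{1/n}$ for $u$ itself. Lemma B.1 gives a $\kappa_1$-design, and thinning gives a $\kappa$-design. Now apply Theorem 5.1. ∎

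The rest of this section proves Lemma D.1.

### D.1 Finding Nearly Independent Blocks

Maintain a family $\mathcal F$, initially empty, of vertex sets that are connected in $G$. For $S\subseteq[n]$, the *$S$-blocks* are the classes of the finest partition of $[n]\setminus S$ that keeps together every member of $\mathcal F$ disjoint from $S$. Each block is connected in $G$.

For $|S|\le2d+2$ and $a\in\mathcal A^S$, consider the slice $\{x:x_S=a\}$. Restrict the given model to this slice. Dynamic programming gives a point $y_{S,a}$ minimizing $u$ on the slice to within a factor $e^{2/n}\le8$. Lemma B.1 gives a $\kappa_1$-design $Z_{S,a}$ for $u$ on the slice.

For every such $S,a$ and every $z\in Z_{S,a}$, perform the following test with $y=y_{S,a}$. For a set $I$ of $S$-blocks, let $\phi(I)$ be the value of $u$ at the point that equals $z$ on those blocks and $y$ elsewhere. Put
$$m=\max_{|I|\le d}\phi(I),\qquad\alpha_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\phi(I').$$
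Then $\phi(I)=\sum_{I'\subseteq I}\alpha_{I'}$, and $\alpha_I=0$ for $|I|>d$.

Suppose $|\alpha_I|>2^dm/\kappa$ for some $2\le|I|\le d$. The corresponding coefficient of $b$ is then nonzero, so some clique of $G$ meets every block in $I$. Their union is therefore connected. Add it to $\mathcal F$ and restart the tests.

Each addition reduces the number of $S$-blocks and increases the number for no other set. So after $n^{O(d)}$ additions, every test passes.

**Claim.** Once every test passes, the following holds with $\epsilon=54/(C_1n^3)$. Let $|S|\le2d+2$, let $x,x'$ agree on $S$, and let $\tilde x,\tilde x'$ result from exchanging their values on an $S$-block $D$. Then
$$|u(\tilde x)+u(\tilde x')-u(x)-u(x')|\le\epsilon\big(u(x)+u(x')\big).\tag{5}$$

*Proof.* Let $\theta=(2n)^d/\kappa$. For each test and each set $I$ of blocks,
$$|\phi(I)+\phi(I^c)-u(z)-u(y)|\le\theta m,$$
because only coefficients whose index meets both $I$ and $I^c$ contribute. Choosing $I$ to attain $m$ and using $\phi>0$ gives $m\le2(u(z)+u(y))\le18u(z)$.

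On the slice, define
$$\Xi(x)=u(x)+u(y)-u(x_D,y_{D^c})-u(y_D,x_{D^c}).$$
This function has degree at most $d$ and satisfies $|\Xi|\le18\theta u$ on $Z_{S,a}$. Hence $|\Xi|\le18\theta\kappa_1u\le\epsilon u/3$ on the whole slice.

The function $u-\Xi$ is a function of $x_D$ plus a function of $x_{D^c}$, so an exchange preserves its sum over the pair. The two sums $\Sigma=u(x)+u(x')$ and $\tilde\Sigma=u(\tilde x)+u(\tilde x')$ thus satisfy $|\tilde\Sigma-\Sigma|\le(\epsilon/3)(\Sigma+\tilde\Sigma)$. Since $\epsilon\le1$, this gives (5). ∎

### D.2 Building the Tree

We use the balanced separator property of Robertson and Seymour (1986). If $G$ has treewidth at most $d-1$, then for every $S$ one can delete at most $d$ vertices so that each remaining component contains at most $|S|/2$ vertices of $S$.

The nodes of the new tree are pairs $(D,S)$ with $|S|\le2d+2$. The root is $([n],\emptyset)$. At every other node, $D$ is an $S$-block.

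At a node $(D,S)$, find by enumeration a set $Q$ with $|Q|\le d+1$ and $Q\cap D\neq\emptyset$, such that every $Q$-block contains at most $d+1$ vertices of $S$. Such a set exists: add one vertex of $D$ to a balanced separator, and recall that blocks are connected in $G$.

The node *owns* $D\cap Q$. It has one child for each $(S\cup Q)$-block $D'\subseteq D$. If $E$ is the $Q$-block containing $D'$, this child is $(D',S')$ with
$$S'=Q\cup(S\cap E).$$
Then $|S'|\le2d+2$.

The set $D'$ is an $S'$-block. It is held together by members of $\mathcal F$ that avoid $S\cup Q\supseteq S'$. Conversely, a member that avoids $S'$ and meets $D'$ lies in $E$. It therefore avoids $S\cup Q$, and so lies in $D'$.

Every position has exactly one owner and every node owns a position. Thus the tree has at most $n$ nodes.

### D.3 The New Model

Given $x$, define assignments from the root down, starting with $x^{\mathrm{root}}=x$. For a child $v'=(D',S')$ of $v$, let
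$$y^{v'}=y_{S',\,x^v_{S'}},\qquad x^{v'}=\big(x_{D'},\,y^{v'}_{[n]\setminus D'}\big).$$
The label of $v=(D,S)$ is $x^v_{S\cup Q}$. It has at most $3d+3$ coordinates and agrees with $x$ on the owned positions. It determines $y^{v'}$ for every child, since $S'\subseteq S\cup Q$. At a non-root node it also determines $y^v=y_{S,x^v_S}$.

Allow a child's label exactly when it agrees with $y^{v'}$ on the coordinates that the child does not own. Runs then correspond bijectively to assignments $x$.

Let $w^v$ be $x^v$ with each child block $D'$ overwritten by the values of $y^{v'}$. The label of $v$ determines $w^v$. Define the cost
$$c(x)=\sum_vu(w^v)-\sum_{v\ne\mathrm{root}}u(y^v),$$
which is a sum of node terms. It remains to bound its distortion.

**The auxiliary points have cost $O(u(x))$.** Apply (5) to $x^v$ and $y^{v'}$ with the block $D'$. One resulting point is $x^{v'}$. The other lies in the same slice, so its value is at least $(1-2/n)u(y^{v'})$. Since $u(y^{v'})\le8u(x^v)$,
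$$u(x^{v'})\le\big(1+\epsilon+8(\epsilon+2/n)\big)u(x^v)\le(1+17/n)\,u(x^v).$$
The depth is at most $n$, so $u(y^v)\le8e^{17}u(x)$ at every non-root node.

**The total cost is nearly conserved.** Place $x$ at the root and $y^v$ at every other node. Process the edges from the root down. At an edge $(v,v')$, exchange the $D'$-coordinates of the two assignments held at its ends.

At that moment $v$ holds $x^v$, possibly with other child blocks overwritten. Those blocks avoid $S'$, so the two assignments agree on $S'$ and (5) applies. After the exchange, $v'$ holds $x^{v'}$. At the end, every node $v$ holds $w^v$.

Each of the fewer than $n$ exchanges changes the total value by a factor in $[1-\epsilon,1+\epsilon]$. Therefore
$$|c(x)-u(x)|\le\big((1+\epsilon)^n-1\big)\Big(u(x)+\sum_{v\ne\mathrm{root}}u(y^v)\Big)=O(n^2\epsilon)\,u(x).$$
For large $C_1$, the distortion is at most $e^{1/(2n)}$.

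There are $(nq)^{O(d)}$ slices, and each application of Lemma B.1 takes time $n^{O(d)}q^{O(d^2)}$. This gives the stated running time and proves Lemma D.1. ∎

## E Proof of Proposition 5.4

**Part 1.** Let $\mathcal X$ be the binary vectors with exactly $r$ ones, which a counter with $r+1$ states recognizes. For a hidden $r$-set $I$, use Bernoulli observations with mean
$$\ell(x)=\tfrac12-\epsilon\prod_{i\in I}x_i.$$
This loss has degree $r$. It satisfies H.2 with $K=2$ and $\rho=0$, where the hidden state records whether every position of $I$ read so far equals one.

These instances are the bandits with $M=\binom nr$ arms in which one arm has mean $1/2-\epsilon$ and the others have mean $1/2$. For $T\ge M$ and $\epsilon$ a suitable constant times $\sqrt{M/T}$, every learner has expected regret $\Omega(\sqrt{MT})$ on one of them (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Section 3.3).

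**Part 2.** Given a graph on $n$ vertices with at least one edge, let every $\ell_t(x)$ be the fraction of its edges not cut by $x$. Each nonoptimal play costs at least $1/n^2$. For some polynomial $T$, the assumed expected regret is below $T/(3n^2)$. By Markov's inequality, the learner then plays a maximum cut with probability at least $2/3$. This places the decision version of Max-Cut in RP. ∎
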